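\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathsf{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cp}{\mathcal{C}}
\newcommand{\Rin}{\mathcal{R}_{\mathrm{in}}}
\newcommand{\Rout}{\mathcal{R}_{\mathrm{out}}}
\newcommand{\Rbin}{\mathcal{R}_{\mathrm{bin}}}
\newcommand{\Din}{\Delta_{\mathrm{in}}}
\newcommand{\Dout}{\Delta_{\mathrm{out}}}

\begin{document}
\title{Worst-Case Gaps for the Multi-Antenna Gaussian Degraded Relay Broadcast Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The physically degraded relay broadcast channel whose relay is stronger than both receivers is studied. Wang, Wu and Ma gave an inner and an outer bound for this channel, and the two agree in the scalar Gaussian case. We determine how far each bound can be from the capacity region for real vector Gaussian channels with per-antenna power constraints. The gap is measured in the stronger receiver's rate, with the other rate held fixed. Let $d$ be the smaller of the numbers of transmit antennas at the transmitter and at the relay. The supremum of the gap over all such channels is exactly $d/2$ bits for the inner bound, and exactly $(d/2)\log_2(4/3)$ bits for the outer bound. Both suprema are also found at every given value of the stronger receiver's rate. The proofs combine a coding scheme that looks one block ahead, a Gaussian extremal inequality, and a converse with an auxiliary receiver.
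\end{abstract}

\section{Introduction}
In the relay channel \cite{Meulen}, a third node helps a transmitter reach its receiver. Cover and El Gamal \cite{CEG} proved that decode-forward is optimal when the channel is physically degraded. With two receivers one obtains a relay broadcast channel (RBC), in which the help comes either from a receiver \cite{LV,LK} or from a dedicated relay \cite{KGG}.

Wang, Wu and Ma \cite{WWM} sorted the dedicated physically degraded RBCs (PDRBCs) by the position of the relay in the degradation order. For Type I, where the relay is stronger than both receivers, they gave a decode-forward inner bound and an outer bound that differ by one Markov condition. Behboodi and Piantanida \cite[Conjecture 1]{BP10} had conjectured that the region given by this outer bound is the capacity region. For the scalar Gaussian channel the Markov condition costs nothing, and the capacity region is known \cite{Bha,BP10,WWM}. For vector Gaussian channels, distributed decode-forward \cite{LKK} comes within $T/2$ bits of capacity in each rate, where $T$ is the total number of antennas in the network. That result applies to all Gaussian broadcast relay networks.

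In this paper, we find exactly how much the two bounds of \cite{WWM} can be improved on real vector Gaussian Type-I channels with per-antenna power constraints. We fix the weaker receiver's rate $R_2$ and compare the values of the stronger receiver's rate $R_1$. Let $d$ be the smaller of the two numbers of transmit antennas. The inner bound is never more than $d/2$ bits below capacity, and the outer bound is never more than $(d/2)\log_2(4/3)\approx0.208\,d$ bits above it. For every $d$ we construct channels that approach each constant. Hence neither bound is the capacity region in general, and the vector Gaussian version of the conjecture in \cite{BP10} is false. For $d=1$, the first example is a scalar channel of \cite{WWM} with one antenna added at the stronger receiver.

Several ingredients come from earlier work. Choosing a covering index in one block to coordinate the next block appears in \cite{GHN,CZ} and in the backward encoding of \cite{LKK}. That decoders regain a binning rate from the dependence between codewords is used in \cite{BP10,BP13}. Our extremal inequality is proved by the doubling method of Lieb \cite{Lieb} and Geng and Nair \cite{GN}. Auxiliary receivers were developed as a converse technique by Gohari and Nair \cite{GoN}.

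Section \ref{sec:model} gives the model and Section \ref{sec:results} the results. Section \ref{sec:code} describes the coding scheme, and Section \ref{sec:ext} proves two extremal inequalities. The upper bounds on the gaps are proved in Section \ref{sec:upper}, and the matching examples are in Section \ref{sec:examples}.

Notation: Logarithms are to base 2, $C(x):=\frac12\log(1+x)$ and $\bar\lambda:=1-\lambda$. We write $Y_k^j=(Y_{k,1},\ldots,Y_{k,j})$, and $\preceq$ denotes the positive semidefinite order. Auxiliary variables take values in standard Borel spaces.

\section{System Model}\label{sec:model}
\subsection{Vector Gaussian Type-I PDRBC}
The transmitter sends $X\in\mathbb R^{t}$ and the relay sends $X_3\in\mathbb R^{t_3}$. Put $S=(X,X_3)$ and $d=\min\{t,t_3\}$. The relay and the two receivers observe
\begin{equation}\label{eq:model}
Y_3=GX+G_3X_3+Z_3,\qquad Y_1=HY_3+H_3X_3+\hat Z,\qquad Y_2=\tilde HY_1+\tilde Z .
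\end{equation}
The matrices and output dimensions are arbitrary. The noises $Z_3,\hat Z,\tilde Z$ are independent zero-mean Gaussian vectors, i.i.d.\ over time. We assume that the total noises $Z_3$, $Z_1=HZ_3+\hat Z$ and $Z_2=\tilde HZ_1+\tilde Z$ have nonsingular covariances. Thus $S-(X_3,Y_3)-Y_1-Y_2$ is a Markov chain.

A code consists of an encoder $X^n(M_1,M_2)$, relay functions $X_{3,i}(Y_3^{i-1})$, and decoders $\hat M_k(Y_k^n)$. The messages are independent and uniform, with rates $R_1$ and $R_2$. Each transmit antenna has a positive limit on its expected power averaged over the block. The capacity region $\Cp$ is the closure of the set of rate pairs attainable with vanishing average error probability.

\subsection{The known bounds}
Consider the constraints
\begin{subequations}\label{eq:WWM}
\begin{align}
R_2&\le I(U,V;Y_2),\label{eq:Wa}\\
R_1+R_2&\le I(U,V;Y_2)+I(X;Y_3|U,V,X_3),\label{eq:Wb}\\
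R_1+R_2&\le I(U,V;Y_2)+I(S;Y_1|U,V),\label{eq:Wc}\\
R_1+R_2&\le I(X;Y_3|V,X_3).\label{eq:Wd}
\end{align}
\end{subequations}
Let $\Rout$ be the closure of the set of nonnegative pairs that satisfy \eqref{eq:WWM} for some law of $(U,V,S)$ meeting the power limits. The law need not be Gaussian. Define $\Rin$ in the same way, with the extra condition $I(U;X_3|V)=0$. These are the outer and inner bounds of \cite[Theorem 1]{WWM}. The factorizations used there give the same sets, because $U$ may be replaced by $(U,V)$.

We also use an enlargement $\Rbin\supseteq\Rin$. It is obtained from \eqref{eq:WWM} by allowing any law, subtracting $I(U;X_3|V)$ from the right side of \eqref{eq:Wa}, and taking the closure of the union of all normalized multi-letter versions. Such a subtraction is the price of binning the cloud center against the relay's codeword, as in \cite{BP10,BP13}. We do not claim that $\Rbin$ is achievable.

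Both $\Cp$ and $\Rin$ permit \emph{rate transfer}: if they contain $(R_1,R_2)$, they contain $(R_1+a,R_2-a)$ for $0\le a\le R_2$. For $\Cp$ this holds because receiver 1 can simulate receiver 2.

\section{Gap Results for the Vector Gaussian PDRBC}\label{sec:results}
The first result is the inner bound on which our achievability proofs rest.

\begin{Theorem}\label{th:code}
For the channel \eqref{eq:model}, a nonnegative pair $(R_1,R_2)$ belongs to $\Cp$ if
\begin{subequations}\label{eq:new}
\begin{align}
R_2&<I(U,V;Y_2),\\
R_1&<I(S;Y_1|U,V),\\
R_1&<I(X;Y_3|U,V,X_3)-I(U;X_3|V),\label{eq:pen}\\
R_1+R_2&<I(X;Y_3|V,X_3)
\end{align}
\end{subequations}
for some law of $(U,V,S)$ meeting the power limits.
\end{Theorem}
\begin{proof}
See Section \ref{sec:code}.
\end{proof}

The dependence between $U$ and $X_3$ is paid for only in \eqref{eq:pen}, on the link to the relay.

For $R\ge0$, write $R=d\,C(s)$ and define
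\begin{equation}\label{eq:Delta}
\alpha=\frac{s}{1+s},\qquad \omega=\frac{2}{1+\sqrt{1+8\alpha}},\qquad
\Din(R)=\frac d2\log(1+\alpha),\qquad \Dout(R)=\frac d2\log\frac{2}{1+\omega}.
\end{equation}
Both functions are continuous and increasing, and
\[
\lim_{R\to\infty}\Din(R)=\frac d2,\qquad \lim_{R\to\infty}\Dout(R)=\frac d2\log\frac43 .
\]
The number $\omega\in(\frac12,1]$ solves $1-\alpha\omega^2=(1+\omega)/2$. It follows that
\begin{equation}\label{eq:ident}
R-\Din(R)=d\,C\Big(\frac{s^2}{1+2s}\Big),\qquad R-\Dout(R)=d\,C\big(s(1-\omega^2)\big).
\end{equation}

\begin{Theorem}\label{th:upper}
For every channel \eqref{eq:model} and every $(R_1,R_2)\in\Rout$,
\[
\big(R_1-\Din(R_1),\,R_2\big)\in\Rin\qquad\text{and}\qquad\big(R_1-\Dout(R_1),\,R_2\big)\in\Cp .
\]
\end{Theorem}
\begin{proof}
See Section \ref{sec:upper}.
\end{proof}

\begin{Theorem}\label{th:in}
For all $d\ge1$, $R_1>0$ and $\epsilon>0$, there are a channel \eqref{eq:model} and a rate $R_2$ such that $(R_1,R_2)\in\Cp$, while every $(R_1',R_2)$ in $\Rbin$, and hence every such pair in $\Rin$, satisfies
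\[
R_1'\le R_1-\Din(R_1)+\epsilon .
\]
The output $Y_1$ has dimension $2d$, and all other inputs and outputs have dimension $d$.
\end{Theorem}
\begin{proof}
See Section \ref{sec:ex1}.
\end{proof}

\begin{Theorem}\label{th:out}
For all $d\ge1$, $R_1>0$ and $\epsilon>0$, there are a channel \eqref{eq:model} with $t=5d$ and $t_3=d$, and a rate $R_2$, such that $(R_1,R_2)\in\Rout$, while every $(R_1',R_2)\in\Cp$ satisfies
\[
R_1'\le R_1-\Dout(R_1)+\epsilon .
\]
\end{Theorem}
\begin{proof}
See Section \ref{sec:ex2}.
\end{proof}

Since $\Cp\subseteq\Rout$, these theorems identify $\Din(R_1)$ and $\Dout(R_1)$ as the exact worst-case gaps for every $d$ and $R_1$.

\begin{Remark}
For fixed $R$, both expressions in \eqref{eq:ident} tend to zero as $d\to\infty$. So, at a given $R_2$, the capacity region can offer receiver 1 any prescribed rate while $\Rin$ offers almost nothing. The same can happen between $\Rout$ and $\Cp$.
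\end{Remark}

\begin{Remark}
In both examples $R_2$ is close to its largest possible value. We do not claim that the constants remain optimal when both rates may be reduced. The proofs of Theorems \ref{th:code}--\ref{th:in} also work with a total power limit at each node. The proof of Theorem \ref{th:out} needs separate limits on groups of antennas.
\end{Remark}

\section{Coding Scheme}\label{sec:code}
We prove Theorem \ref{th:code} by block-Markov coding. In each block the transmitter sends the relay an extra index. This index selects a relay codeword that fits the cloud center of the \emph{next} block.

Let $J=I(U;X_3|V)$, which is finite by \eqref{eq:pen}. Take $\gamma>0$ so small that \eqref{eq:new} holds with margin $4\gamma$, and put $R_c=J+2\gamma$. Consider the Radon--Nikodym derivatives
\begin{gather*}
\ell_0=\frac{p(x_3|u,v)}{p(x_3|v)},\qquad
\ell_1=\frac{p(u,x|v,x_3,y_3)}{p(u|v)\,p(x|u,v,x_3)},\qquad
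\ell_2=\frac{p(x|u,v,x_3,y_3)}{p(x|u,v,x_3)},\\
\ell_3=\frac{p(u,v|y_2)}{p(u,v)},\qquad
\ell_4=\frac{p(x_3,x|u,v,y_1)}{p(x_3|v)\,p(x|u,v,x_3)} .
\end{gather*}
We use versions that integrate to at most one against their denominators for every value of the conditioning variables. The means $I_j=\E\log\ell_j$ are $I_0=J$ and
\[
I_1=J+I(X;Y_3|V,X_3),\quad I_2=I(X;Y_3|U,V,X_3),\quad I_3=I(U,V;Y_2),\quad I_4=J+I(S;Y_1|U,V).
\]
Extend each $\ell_j$ to sequences of length $n$ by taking products. For $j\ge1$, say that \emph{test $j$} is passed if $\ell_j\ge2^{n(I_j-\gamma)}$. By Markov's inequality, a candidate drawn from the denominator of $\ell_j$ passes with probability at most $2^{-n(I_j-\gamma)}$, whatever the conditioning sequences are.

Call $(v^n,u^n,x_3^n)$ \emph{good} if $\ell_0\le2^{n(J+\gamma)}$ and, conditionally on this triple, the following event has probability at least $1-\epsilon_n$ under the i.i.d.\ law: all four tests are passed, and no antenna uses more than $1+\gamma$ times its power limit. By the law of large numbers, we can choose $\epsilon_n\to0$ so that an i.i.d.\ triple is good with probability tending to one.

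\subsubsection{Codebook}
There are $b^*$ blocks, with independent codebooks. Let $m_2,m_2'\in[1:2^{nR_2}]$, and let $l,l'$ range over pairs $(m_1,k)\in[1:2^{nR_1}]\times[1:2^{nR_c}]$. Primed indices refer to the preceding block. By superposition, draw
\[
v^n(m_2')\sim p(v),\quad u^n(m_2|m_2')\sim p(u|v),\quad x_3^n(l'|m_2')\sim p(x_3|v),\quad x^n(l|m_2,m_2',l')\sim p(x|u,v,x_3).
\]
Write $l_b=(m_{1,b},k_b)$. Fix $m_{1,0}=m_{2,0}=m_{2,1}=m_{2,b^*}=1$ and $l_{b^*}=(1,1)$. The other $m_{1,b}$ and $m_{2,b}$ carry data.

\subsubsection{Transmitter's encoding}
For $b\in[1:b^*]$, let $k_{b-1}$ be the first $k$ for which
\[
\big(v^n(m_{2,b-1}),\ u^n(m_{2,b}|m_{2,b-1}),\ x_3^n(m_{1,b-1},k|m_{2,b-1})\big)
\]
is good in codebook $b$. If there is none, set $k_{b-1}=1$ and count an error. This index is a function of $(m_{1,b-1},m_{2,b-1},m_{2,b})$ and codebook $b$. In particular, every node knows $k_0$. In block $b$ the transmitter sends $x^n(l_b|m_{2,b},m_{2,b-1},l_{b-1})$.

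\subsubsection{Relay's encoding}
In block $b$ the relay sends $x_3^n(l_{b-1}|m_{2,b-1})$, using its estimates of the indices. It then finds the unique $(m_{2,b},l_b)$ whose codewords pass tests 1 and 2. Either node sends zeros in place of a codeword that exceeds $1+\gamma$ times a power limit.

\subsubsection{Decoding}
For $b=b^*,\ldots,2$, receiver 2 knows $m_{2,b}$ and finds the unique $m_{2,b-1}$ that passes test 3 in block $b$. Receiver 1 first recovers all $m_{2,b}$ by simulating receiver 2. Then, for $b=b^*,\ldots,2$, it knows $l_b$ and finds the unique $m_{1,b-1}$ such that $(m_{1,b-1},k)$ passes test 4 for some $k$. It computes $k_{b-1}$ by the transmitter's rule.

\subsubsection{Error analysis}
It suffices to bound the errors in each block when the indices supplied from other blocks are correct. Given $(v^n,u^n)$, let $\pi$ be the probability of a good triple under $p(x_3|u,v)$. Under $p(x_3|v)$ this probability is at least $\pi2^{-n(J+\gamma)}$. So the search for $k_{b-1}$ fails with probability at most $\E\exp(-\pi2^{n\gamma})$, which vanishes because $\pi\to1$ in probability.

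Given the messages, $l_b$ is independent of codebook $b$. The choice of $k_{b-1}$ examines only the true $v^n$ and $u^n$ and the relay codewords with the true $(m_{1,b-1},m_{2,b-1})$. Hence, after a successful search, the true codewords pass all tests and power checks with probability at least $1-\epsilon_n$. For the same reason, each wrong candidate below is conditionally distributed as the denominator of the indicated test.
\begin{center}
\begin{tabular}{llcl}
Node & Wrong candidate & Test & Number at most\\\hline
Relay & wrong $m_{2,b}$ & 1 & $2^{n(R_1+R_2+R_c)}$\\
Relay & true $m_{2,b}$, wrong $l_b$ & 2 & $2^{n(R_1+R_c)}$\\
Receiver 2 & wrong $m_{2,b-1}$ & 3 & $2^{nR_2}$\\
Receiver 1 & wrong $m_{1,b-1}$ & 4 & $2^{n(R_1+R_c)}$
\end{tabular}
\end{center}
By \eqref{eq:new}, each row contributes at most $2^{-n\gamma}$ to the error probability. Appending a fraction $\gamma$ of idle channel uses restores the power limits. Letting $n\to\infty$, then $b^*\to\infty$ and $\gamma\to0$, proves Theorem \ref{th:code}.

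\section{Extremal Inequalities}\label{sec:ext}
\subsection{Reduction to Gaussian inputs}
For $S\sim\mathcal N(0,B)$, define
\[
f_1(B)=I(S;Y_1),\qquad f_2(B)=I(S;Y_2),\qquad f_3(B)=I(X;Y_3|X_3).
\]
All three are nondecreasing in $B$, and $f_1,f_2$ are continuous. With $\Sigma_3=\Cov Z_3$ and the Schur complement $\mathsf N(B)=\Cov(X|X_3)$,
\begin{equation}\label{eq:f3}
f_3(B)=\tfrac12\log\det\big(I+\Sigma_3^{-1}G\,\mathsf N(B)\,G^T\big).
\end{equation}

\begin{Lemma}\label{lem:gauss}
In the channel \eqref{eq:model}, let $(U,S)$ be independent of the noises and let $\Cov S=K$. There is a random matrix $B_Q$, taking finitely many values with $0\preceq B_Q\preceq K$, such that
\[
I(S;Y_1|U)\le\E f_1(B_Q),\qquad I(X;Y_3|U,X_3)\le\E f_3(B_Q),\qquad I(S;Y_2|U)\ge\E f_2(B_Q).
\]
\end{Lemma}
\begin{proof}
Fix $\mu_1,\mu_2,\mu_3\ge0$ and $\Lambda\succ0$. For input laws with finite second moments, put
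\[
\phi(S)=\mu_1I(S;Y_1)+\mu_3I(X;Y_3|X_3)-\mu_2I(S;Y_2),\qquad \Psi(S)=\phi(S)-\tr(\Lambda\Cov S).
\]
Let $M(\Lambda)=\sup\Psi\ge0$. We write $\phi(S|U)$ for the average of $\phi$ over the conditional laws, and $\phi(B)$ for its value at $\mathcal N(0,B)$.

\emph{Step 1: a maximizer exists.} Suppose $W_j\to W$ weakly with bounded second moments, and $Z$ is an independent nonsingular Gaussian vector. Then $h(W_j+Z)\to h(W+Z)$; see \cite{GN}. (The densities are uniformly bounded and converge pointwise, and the moment bound controls the tails.) Moreover,
\[
I(X;Y_3|X_3)=I(S;Y_3)-I(X_3;Y_3),
\]
and mutual information is weakly lower semicontinuous. So $\phi$ and $\Psi$ are upper semicontinuous along weakly convergent sequences with bounded second moments. Since $\phi$ is translation invariant and grows at most logarithmically in $\tr\Cov S$, a centered maximizing sequence has bounded second moments. A weak limit of a subsequence attains $M(\Lambda)$.

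\emph{Step 2: doubling.} Send any pair $(S',S'')$ over two independent uses of the channel. Degradedness gives
\begin{align*}
h(Y_1',Y_1'')&\le h(Y_1')+h(Y_1''|Y_2'),\\
h(Y_3',Y_3''|X_3',X_3'')&\le h(Y_3'|X_3')+h(Y_3''|X_3'',Y_2'),\\
h(Y_2',Y_2'')&=h(Y_2')+h(Y_2''|Y_2').
\end{align*}
Thus the two-letter version of $\phi$ is at most $\phi(S')+\phi(S''|Y_2')$. Take independent maximizers $S_a,S_b$, and put $S'=(S_a+S_b)/\sqrt2$ and $S''=(S_a-S_b)/\sqrt2$. This rotation preserves the law of the noises, the two-letter version of $\phi$, and the sum of the two covariances. Since $\E\Cov(S''|Y_2')\preceq\Cov S''$, we get
\[
2M(\Lambda)\le\Psi(S')+\phi(S''|Y_2')-\E\tr\big(\Lambda\Cov(S''|Y_2')\big)\le\Psi(S')+M(\Lambda).
\]
So $S'$ is a maximizer. By iteration, so is the normalized sum of $2^j$ independent copies of a centered maximizer. The central limit theorem and Step 1 now give a Gaussian maximizer. The set $\mathcal B(\Lambda)$ of covariances of Gaussian maximizers is compact and closed under midpoints, so it is convex.

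\emph{Step 3: the covariance constraint.} We have shown that $M(\Lambda)=\max_{B\succeq0}\{\phi(B)-\tr\Lambda B\}$. Locally in $\Lambda$, the maximum can be restricted to a fixed compact set. For a maximum of affine functions, indexed upper semicontinuously by a compact set, the subdifferential is the convex hull of the active gradients \cite[Sec.~D.4.4]{HUL}. Hence $\partial M(\Lambda)=-\mathcal B(\Lambda)$.

Let $K_\epsilon=K+\epsilon I$. The convex function $M(\Lambda)+\tr\Lambda K_\epsilon$ is continuous and coercive on $\{\Lambda\succeq\epsilon I\}$, so it has a minimizer $\Lambda^*$ there. By optimality, some $B\in\mathcal B(\Lambda^*)$ satisfies
\[
\tr\big((K_\epsilon-B)(\Lambda-\Lambda^*)\big)\ge0\quad\text{for all }\Lambda\succeq\epsilon I.
\]
This forces $B\preceq K_\epsilon$. Taking $\Lambda=\epsilon I$ gives $\tr\Lambda^*(K_\epsilon-B)\le\epsilon\tr K_\epsilon$. Therefore
\[
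\phi(S|U)\le M(\Lambda^*)+\tr\Lambda^*K_\epsilon\le\phi(B)+\epsilon\tr K_\epsilon .
\]
Letting $\epsilon\to0$ and using upper semicontinuity yields $\phi(S|U)\le\max_{0\preceq B\preceq K}\phi(B)$.

\emph{Step 4: separation.} Consider the points of $\mathbb R^3$ that lie coordinatewise below $(f_1(B),f_3(B),-f_2(B))$ for some $0\preceq B\preceq K$. By upper semicontinuity they form the sum of a compact set and the negative orthant, so their convex hull is closed. By Step 3, no nonnegative weight vector separates $\big(I(S;Y_1|U),\,I(X;Y_3|U,X_3),\,-I(S;Y_2|U)\big)$ from this hull. The point therefore lies in the hull.
\end{proof}

\subsection{An inequality for two observations}
\begin{Lemma}\label{lem:tri}
Let $X,X_3\in\mathbb R^\nu$ have finite second moments, with $\E\|X\|^2\le\nu$. For $L,s>0$, let
\begin{equation}\label{eq:FA}
F=X+X_3+Z_F,\qquad A=X_3+Z_A,\qquad Z_F\sim\mathcal N(0,I/L),\quad Z_A\sim\mathcal N(0,I/s),
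\end{equation}
where $Z_F$, $Z_A$ and $(V,X,X_3)$ are independent. Put $p=1+1/L$ and
\[
x=\frac{h(A|F,V)-h(Z_A)}{\nu},\qquad y=\frac{h(F|X_3,V)}{\nu}-\frac12\log2\pi e,\qquad z=\frac{I(F;X_3|V)}{\nu}.
\]
Then
\begin{equation}\label{eq:tri1}
\frac{2^{2x}-1}{s}+2^{2y}\le p\Big(1+\sqrt{1-2^{-2z}}\Big).
\end{equation}
Moreover, for some $w\in(-1,1]$,
\begin{equation}\label{eq:tri2}
x\le C\big(ps(1-w^2)\big),\qquad y-z\le\frac12\log p+\log\frac{1+w}{2}.
\end{equation}
\end{Lemma}
\begin{proof}
With $V_j=(V,F^{j-1})$, the chain rule over coordinates gives
\begin{gather*}
h(A|F,V)\le\sum_jh(A_j|F_j,V_j),\qquad h(F|X_3,V)\le\sum_jh(F_j|X_{3,j},V_j),\\
I(F;X_3|V)\ge\sum_jI(F_j;X_{3,j}|V_j).
\end{gather*}
Choosing $j$ uniformly and including it in $V$ reduces the lemma to $\nu=1$.

Apply Lemma \ref{lem:gauss} to the channel $Y_3=Y_2=F$, $Y_1=(F,A)$. Here
\[
x=I(S;Y_1|V)-I(S;Y_2|V),\qquad z=I(S;Y_2|V)-I(X;Y_3|V,X_3),
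\]
and $y$ is $I(X;Y_3|V,X_3)$ plus a constant. So $x$, $y$ and $-z$ are bounded above by their averages over one finite family of Gaussian inputs, each with $\Var X\le1$.

For such an input, $X'=X+Z_F$ has variance $p'\le p$, and $X'$, $X_3$, $F$ are the sides of a triangle in $L^2$. Let $a$, $b$, $c$ be its angles between $X'$ and $X_3$, between $X'$ and $F$, and between $F$ and $X_3$, respectively. If $X_3=0$, take $b=0$ and $a=c=\pi/2$. Then
\[
\Var(F|X_3)=p'\sin^2a,\qquad\Var(X_3|F)=p'\sin^2b,\qquad I(F;X_3)=-\log\sin c .
\]
Averaging over the family gives
\[
x\le\E\,C(ps\sin^2b),\qquad y\le\tfrac12\E\log(p\sin^2a),\qquad z\ge-\tfrac12\E\log(1-\cos^2c).
\]
By Jensen's inequality, the left side of \eqref{eq:tri1} is at most $p\,\E(\sin^2a+\sin^2b)$, and $\E|\cos c|\le\sqrt{1-2^{-2z}}$. Since $a+b+c=\pi$,
\[
\sin^2a+\sin^2b=1+\cos c\,\cos(a-b)\le1+|\cos c|,
\]
which proves \eqref{eq:tri1}. Also $2\sin a\sin c=\cos(a-c)+\cos b\le1+\cos b$. Jensen's inequality then gives \eqref{eq:tri2} with $w=\E\cos b$.
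\end{proof}

\section{Proof of Theorem \ref{th:upper}}\label{sec:upper}
\subsection{A covariance construction}
For a covariance matrix $B$ of $S$, let $B_0$ and $B_3$ denote the diagonal blocks belonging to $X$ and $X_3$. For $0<\lambda<1$, let
\[
\chi(R)=\tfrac d2\log\big(\bar\lambda+\lambda2^{2R/d}\big).
\]
This function is convex and increasing, has slope at most one, and satisfies $\chi(d\,C(s))=d\,C(\lambda s)$.

\begin{Lemma}\label{lem:mat}
Let $0\prec B\prec K$, $0<\lambda<1$, $0\le\kappa\le1$ and $\tau=\lambda+\bar\lambda\kappa^2$. There are matrices $0\prec B'\preceq K'\preceq K$, with $B'\preceq B$, such that
\begin{subequations}
\begin{align}
f_1(B')&\ge\chi(f_1(B)),\label{eq:m1}\\
f_3(B')&\ge f_3(B),\label{eq:m2}\\
\frac12\log\frac{\det K_3'}{\det B_3'}&\le\frac d2\log\frac\tau\lambda,\label{eq:m3}\\
f_3(K')&\ge f_3(K)+\frac d2\log\frac{\lambda\bar\lambda(1+\kappa)^2}{\tau}.\label{eq:m4}
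\end{align}
\end{subequations}
\end{Lemma}
\begin{proof}
Subtract from $X$ its linear regression on $X_3$ under $K$, and absorb this change into $G_3$. Schur complements and $X_3$-blocks are unaffected. We may thus assume
\[
K=\begin{pmatrix}K_0&0\\0&K_3\end{pmatrix},\qquad B=\begin{pmatrix}B_0&E\\E^T&B_3\end{pmatrix},\qquad K-B=\begin{pmatrix}D_0&-E\\-E^T&D_3\end{pmatrix}.
\]
Then $EB_3^{-1}E^T\preceq B_0$, $ED_3^{-1}E^T\preceq D_0$, and $E$ has rank at most $d$. Let $\Pi$ be the orthogonal projection onto the row space of $EB_3^{-1/2}$, and put
\[
\Gamma=\begin{pmatrix}EB_3^{-1/2}\\B_3^{1/2}\Pi\end{pmatrix}\begin{pmatrix}EB_3^{-1/2}\\B_3^{1/2}\Pi\end{pmatrix}^{T}=\begin{pmatrix}\Gamma_0&E\\E^T&\Gamma_3\end{pmatrix}.
\]
This matrix has rank at most $d$, and $B-\Gamma=\operatorname{diag}(\mathsf N(B),B_3-\Gamma_3)\succeq0$. With $\theta=\lambda-\bar\lambda\kappa\in[-1,1]$, define
\[
B'=B-\bar\lambda\Gamma,\qquad K'=\begin{pmatrix}K_0-\theta^2ED_3^{-1}E^T&\theta E\\\theta E^T&B_3-\bar\tau\Gamma_3\end{pmatrix}.
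\]
We have $\lambda B\preceq B'\preceq B$, and
\begin{align*}
K-K'&=\begin{pmatrix}\theta^2ED_3^{-1}E^T&-\theta E\\-\theta E^T&D_3+\bar\tau\Gamma_3\end{pmatrix}\succeq0,\\
K'-B'&=\begin{pmatrix}D_0-\theta^2ED_3^{-1}E^T&0\\0&0\end{pmatrix}+\bar\lambda\begin{pmatrix}\Gamma_0&-\kappa E\\-\kappa E^T&\kappa^2\Gamma_3\end{pmatrix}\succeq0 .
\end{align*}

Since $\Gamma$ has rank at most $d$, there are $s_1,\ldots,s_d\ge0$ with $f_1(B-\Gamma+\beta\Gamma)=f_1(B-\Gamma)+\sum_jC(\beta s_j)$ for all $\beta\ge0$. Convexity of $\chi$ and the bound on its slope give
\[
f_1(B')\ge f_1(B-\Gamma)+\chi\Big(\sum_jC(s_j)\Big)\ge\chi(f_1(B)),
\]
which is \eqref{eq:m1}. Inequality \eqref{eq:m2} follows from $B'\succeq\operatorname{diag}(\mathsf N(B),0)$. Inequality \eqref{eq:m3} follows from $\det K_3'/\det B_3'=(\tau/\lambda)^{\operatorname{rank}\Pi}$.

Finally, $K_3'\succeq\tau B_3$ and $\tau\le1$, so
\[
\mathsf N(K)-\mathsf N(K')=\theta^2E\big(D_3^{-1}+(K_3')^{-1}\big)E^T\preceq\frac{\theta^2}{\tau}(D_0+B_0)=\frac{\theta^2}{\tau}\,\mathsf N(K).
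\]
This difference has rank at most $d$. Hence, relative to $\Sigma_3+G\mathsf N(K)G^T$, the matrix $\Sigma_3+G\mathsf N(K')G^T$ has at most $d$ eigenvalues different from one, and each is at least $1-\theta^2/\tau$. Since $\tau-\theta^2=\lambda\bar\lambda(1+\kappa)^2$, formula \eqref{eq:f3} gives \eqref{eq:m4}.
\end{proof}

\subsection{Choice of the auxiliary variables}
By closure and continuity, we may assume that $(R_1,R_2)$ satisfies \eqref{eq:WWM} for some law. Replace $U$ by $(U,V)$ and put
\[
a=\min\{R_1,\,I(U;Y_2)-R_2\},\qquad R=R_1-a,\qquad R_0=R_2+a .
\]
By rate transfer and the monotonicity of $\Din$ and $\Dout$, it suffices to prove both conclusions for $(R,R_0)$.

If $R=0$, this pair lies in $\Rin$ with auxiliaries $(U,V)=(S,X_3)$. If $R_0=0$, it lies in $\Rin$ with constant auxiliaries. In both cases only one message remains, and ordinary decode-forward \cite{CEG} achieves the pair.

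Now let $R=d\,C(s)>0$ and $R_0>0$, so that $R_0=I(U;Y_2)$. Put $K=\Cov S$. Constraints \eqref{eq:WWM}, the Gaussian maximum-entropy bounds and Lemma \ref{lem:gauss} give
\begin{equation}\label{eq:G}
R_0\le f_2(K)-\E f_2(B_Q),\qquad R\le\E f_1(B_Q),\qquad R\le\E f_3(B_Q),\qquad R+R_0\le f_3(K).
\end{equation}
Replace $K$ by $(1-\epsilon)K+2\epsilon^2I$ and $B_Q$ by $(1-\epsilon)B_Q+\epsilon^2I$. For small $\epsilon$ the power limits hold and $0\prec B_Q\prec K$. Since $f_3((1-\epsilon)B)\ge(1-\epsilon)f_3(B)$, the bounds \eqref{eq:G} persist up to terms that vanish with $\epsilon$. We omit these terms, as the regions are closed.

Apply Lemma \ref{lem:mat} to each value of $B_Q$. Given $Q$, let $S=S_0+S_1+S_2$ be a sum of independent centered Gaussian vectors with covariances $K-K_Q'$, $K_Q'-B_Q'$ and $B_Q'$. Then $S\sim\mathcal N(0,K)$. For the new auxiliaries $V=(Q,S_0)$ and $U=S_1$, Lemma \ref{lem:mat} and the convexity of $\chi$ give
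\begin{align*}
I(U,V;Y_2)&=f_2(K)-\E f_2(B_Q')\ge R_0,\\
I(S;Y_1|U,V)&=\E f_1(B_Q')\ge d\,C(\lambda s),\\
I(X;Y_3|U,V,X_3)&=\E f_3(B_Q')\ge R,\\
I(U;X_3|V)&\le\tfrac d2\log(\tau/\lambda),\\
I(X;Y_3|V,X_3)&=\E f_3(K_Q')\ge R+R_0+\tfrac d2\log\big(\lambda\bar\lambda(1+\kappa)^2/\tau\big).
\end{align*}

First take $\kappa=0$ and $\lambda=s/(1+2s)$. Then $\tau=\lambda$, so $I(U;X_3|V)=0$. Also $d\,C(\lambda s)=R-\Din(R)$ and $\frac d2\log\bar\lambda=-\Din(R)$. Thus $(R-\Din(R),R_0)\in\Rin$.

Next take $\lambda=1-\omega^2$ and $\kappa=1/\omega-1$, with $\omega$ as in \eqref{eq:Delta}. Then $\tau=2(1-\omega)$ and
\[
\frac\lambda\tau=\frac{\lambda\bar\lambda(1+\kappa)^2}{\tau}=\frac{1+\omega}{2},\qquad d\,C(\lambda s)=R-\Dout(R).
\]
Theorem \ref{th:code} gives $(R-\Dout(R),R_0)\in\Cp$. This proves Theorem \ref{th:upper}.

\section{Proof of Theorems \ref{th:in} and \ref{th:out}}\label{sec:examples}
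In each example, let $\Delta$ be the relevant gap function. Choose $s$ so that $R:=d\,C(s)$ satisfies
\begin{equation}\label{eq:s}
R>R_1,\qquad R-\Delta(R)<R_1-\Delta(R_1)+\epsilon/2 .
\end{equation}
The integer $L\ge2$ will be taken large, and $p=1+1/L$.

\subsection{A channel for which the inner bound is loose}\label{sec:ex1}
Let $X,X_3\in\mathbb R^d$ have per-antenna powers $1$ and $L^3$. Define
\[
r^*=\frac12\log\frac{L^3}{L^{-1}+L^{-2}},\qquad\sigma_3^2=\frac{2^{-2r^*}}{1+s}<\frac1L .
\]
The outputs are
\[
Y_3=X+X_3+Z_3,\qquad Y_1=(F,A),\qquad Y_2=F .
\]
Here $Z_3\sim\mathcal N(0,\sigma_3^2I)$, and $F,A$ are as in \eqref{eq:FA}, with $F$ obtained by adding independent noise to $Y_3$.

\subsubsection{Proof of the achievability}
Independently on each antenna, let $X,V,W,N$ be independent centered Gaussian variables with variances $1$, $L^3-L$, $L$ and $L^{-2}$. Put
\[
X_3=V+W,\qquad U=X+W+N .
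\]
Then $\Var(X+W|U)\le L^{-2}$, $\Var(W|U)\ge L/(L+1)$ and $\Var(X|U,W)=1/(1+L^2)$. Per antenna,
\begin{align*}
I(U,V;Y_2)&\ge r^*,\\
I(S;Y_1|U,V)&\ge I(X_3;A|U,V)\ge C\big(sL/(L+1)\big),\\
I(X;Y_3|U,V,X_3)-I(U;X_3|V)&\ge C\Big(\frac{(1+s)L^5}{(1+L)(1+L^2)}\Big)-C(L),\\
I(X;Y_3|V,X_3)&=C(1/\sigma_3^2)>C(s)+r^* .
\end{align*}
The third bound tends to infinity with $L$. By Theorem \ref{th:code} and \eqref{eq:s}, $(R_1,dr^*)\in\Cp$ for large $L$.

\subsubsection{Proof of the converse for $\Rbin$}
Suppose $(dr_1,dr_2)$ satisfies the $k$-letter constraints defining $\Rbin$. Regard the inputs as vectors of dimension $\nu=kd$, and let $x,y,z$ be as in Lemma \ref{lem:tri}. The power limits give
\[
I(S;F)\le\nu c^*,\qquad c^*:=C\big(L(1+L^{3/2})^2\big)\ge r^* .
\]
Put $\delta=c^*-r_2$. The modified constraint \eqref{eq:Wa} yields
\begin{align*}
I(F;X_3|V)&\le I(U;X_3|V)+I(S;F|U,V)\\
&=I(S;F)-\big[I(U,V;F)-I(U;X_3|V)\big]\le\nu\delta,
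\end{align*}
so $z\le\delta$. Constraint \eqref{eq:Wc} yields
\[
\nu(r_1+r_2)\le I(S;F)+I(S;A|F,U,V)\le\nu(c^*+x),
\]
so $x\ge r_1-\delta$. Since $h(Y_3|X_3,V)\le h(F|X_3,V)$, constraint \eqref{eq:Wd} yields
\[
r_1+r_2\le y-\tfrac12\log\sigma_3^2=y+C(s)+r^*,
\]
so $y\ge r_1-\delta-C(s)$. Substituting these three bounds into \eqref{eq:tri1} gives
\begin{equation}\label{eq:ex1}
2^{2(r_1-\delta)}\le\frac{1+s}{1+2s}\Big[1+ps\Big(1+\sqrt{1-2^{-2\delta}}\Big)\Big].
\end{equation}
This bound does not depend on $k$, and by continuity it holds on all of $\Rbin$.

At $r_2=r^*$ we have $\delta\to0$ and $p\to1$ as $L\to\infty$. The right side of \eqref{eq:ex1} then tends to $(1+s)^2/(1+2s)$. By \eqref{eq:ident}, $dr_1\le R-\Din(R)+o(1)$. Together with \eqref{eq:s}, this proves Theorem \ref{th:in} with $R_2=dr^*$.

\subsection{A channel for which the outer bound is loose}\label{sec:ex2}
Let $X=(X_a,X_b,X_c)\in\mathbb R^d\times\mathbb R^{3d}\times\mathbb R^d$ have unit power per antenna. Let $X_3\in\mathbb R^d$ have power $P_r$ per antenna, where $P_r>0$ and a new $r^*$ are defined by
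\[
r^*:=4\,C(L)=C\big(L(1+P_r)\big)+\tfrac32 .
\]
Thus $P_r\sim L^3/8$. The channel is
\begin{gather*}
F=X_a+X_3+Z_F,\qquad T=X_b+Z_T,\qquad O=X_c+Z_O,\qquad A=X_3+Z_A,\\
Y_3=(F,T,O),\qquad Y_1=(F,T+Z',A),\qquad Y_2=(F,T+Z').
\end{gather*}
The noises are independent and white. Their variances are $1/L$ for $Z_F$ and $Z_T$, $1/s$ for $Z_O$ and $Z_A$, and $1-1/L$ for $Z'$. Under the power limits,
\begin{equation}\label{eq:c}
I(S;Y_2)\le dc^*,\qquad c^*:=C\big(L(1+\sqrt{P_r})^2\big)+\tfrac32,\qquad 0\le c^*-r^*\le C\big(2/\sqrt{P_r}\big).
\end{equation}
In particular, $L(c^*-r^*)\to0$.

The idea is as follows. When $R_2$ is close to $dc^*$, the outputs $F$ and $T$ carry essentially only $M_2$. The link $O$ must then carry both $M_1$ and the information that correlates $X_3$ with $F$ given their past.

\subsubsection{A point of the outer bound}
Take independent Gaussian inputs at full power, a constant $V$, and $U=(X_a+X_3,X_b)$. Then
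\begin{align*}
I(U;Y_2)&=dr^*,& I(X;Y_3|U,X_3)&=d\,C(s),\\
I(S;Y_1|U)&=d\,C\big(sP_r/(1+P_r)\big),& I(X;Y_3|X_3)&=d\big(r^*+C(s)\big).
\end{align*}
By \eqref{eq:s}, $(R_1,dr^*)\in\Rout$ for large $L$.

\subsubsection{Proof of the converse}
Let $(dr_1,dr_2)\in\Cp$, and take codes whose rates approach this pair and whose error probabilities vanish. Put
\[
\delta=c^*-r_2,\qquad\xi=C(s)-r_1 .
\]
Introduce the auxiliary receiver $Y_0=(F,T)$, with noise $Z_0=(Z_F,Z_T)$, and let $U_i=(M_2,Y_2^{i-1})$.

Fano's inequality gives $ndr_2\le\sum_iI(U_i;Y_{2,i})+o(n)$. By \eqref{eq:c} and concavity, $\sum_iI(S_i;Y_{2,i})\le ndc^*$. Hence
\[
\sum_iI(S_i;Y_{2,i}|U_i)\le nd\delta+o(n),
\]
and in particular $\delta\ge0$. From $L$ conditionally independent copies of $Y_2$ one can simulate $Y_0$, by keeping one copy of $F$ and averaging the copies of $T+Z'$. Therefore $I(S_i;Y_{0,i}|U_i)\le L\,I(S_i;Y_{2,i}|U_i)$. The noise $Z'$ never reaches the relay, so
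\[
h(Y_{0,i}|M_2,Y_0^{i-1})=h(Y_{0,i}|M_2,Y_0^{i-1},Y_2^{i-1})\le h(Y_{0,i}|U_i).
\]
Summing over $i$ gives
\begin{equation}\label{eq:a}
h(Y_0^n|M_2)\le nh(Z_0)+ndL\delta+o(n).
\end{equation}
Since $I(M_2;Y_0^n)\le H(M_2)$, it follows that
\begin{equation}\label{eq:b}
\sum_ih(Y_{0,i}|Y_0^{i-1})\le nh(Z_0)+nd(r_2+L\delta)+o(n).
\end{equation}

Both messages can be decoded from $Y_3^n$, by degradedness. Also $\sum_ih(O_i)\le nh(Z_O)+nd\,C(s)$. Thus
\[
nd(r_1+r_2)-o(n)\le I(M_1,M_2;Y_3^n)\le\sum_ih(Y_{0,i}|Y_3^{i-1})-nh(Z_0)+nd\,C(s),
\]
that is,
\begin{equation}\label{eq:cc}
\sum_ih(Y_{0,i}|Y_3^{i-1})\ge nh(Z_0)+nd(r_2-\xi)-o(n).
\end{equation}

Let $Q$ be an independent uniform time index. Apply Lemma \ref{lem:tri} with $\nu=d$, inputs $(X_{a,Q},X_{3,Q})$ and $V=(Q,Y_0^{Q-1})$. We bound $z$, $y$ and $x$ in turn.

The pair $(X_{3,i},Y_0^{i-1})$ is a function of $Y_3^{i-1}$. Hence
\[
I(F_i;X_{3,i}|Y_0^{i-1})\le h(Y_{0,i}|Y_0^{i-1})-h(Y_{0,i}|Y_3^{i-1}),
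\]
and \eqref{eq:b} and \eqref{eq:cc} give
\begin{equation}\label{eq:z}
z\le\xi+L\delta+o(1).
\end{equation}
For the same reason, $h(F_i|X_{3,i},Y_0^{i-1})\ge h(Y_{0,i}|Y_3^{i-1})-h(T_i)$. Moreover, $\sum_ih(T_i)\le nh(Z_T)+3nd\,C(L)$. Using \eqref{eq:cc} and $r_2\ge4C(L)-\delta$, we obtain
\begin{equation}\label{eq:y}
y\ge-\tfrac12\log L+r_2-\xi-3C(L)-o(1)\ge\tfrac12\log p-\xi-\delta-o(1).
\end{equation}
Finally, $Y_1^n$ is obtained from $(Y_0^n,A^n)$ by adding independent noise. By the chain rule, $h(Y_0^n,A^n|M_1,M_2)\ge nh(Z_0)+nh(Z_A)$. Therefore
\begin{align*}
ndr_1-o(n)&\le I(M_1;Y_0^n,A^n|M_2)\\
&\le h(Y_0^n|M_2)-nh(Z_0)+\sum_i\big[h(A_i|F_i,Y_0^{i-1})-h(Z_A)\big],
\end{align*}
and \eqref{eq:a} gives
\begin{equation}\label{eq:x}
x\ge r_1-L\delta-o(1).
\end{equation}

Insert \eqref{eq:z}--\eqref{eq:x} into \eqref{eq:tri2}, and use $(L+1)\delta\le2L\delta$. For some $w\in(-1,1]$,
\[
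r_1\le\min\Big\{C\big(s(1-w^2)\big),\ C(s)+\frac12\log\frac{1+w}{2}\Big\}+\frac12\log p+L\delta+o(1).
\]
By \eqref{eq:ident}, the two terms in the minimum are equal at $w=\omega$. The first decreases for $w\ge\omega$ and the second is increasing, so the minimum is largest at $w=\omega$. Letting $n\to\infty$, we conclude that every $(dr_1,dr_2)\in\Cp$ satisfies
\[
dr_1\le R-\Dout(R)+d\,C(1/L)+dL(c^*-r_2).
\]
At $r_2=r^*$, the last two terms vanish as $L\to\infty$, by \eqref{eq:c}. Together with \eqref{eq:s}, this proves Theorem \ref{th:out} with $R_2=dr^*$.

\section{Conclusion}
The agreement of the Type-I bounds on the scalar Gaussian PDRBC does not extend to multiple antennas. Under per-antenna power limits and at a fixed rate for the weaker receiver, Theorems \ref{th:upper}--\ref{th:out} give the exact worst-case gap of each bound. The suprema over all rates are $d/2$ bits for the inner bound and $(d/2)\log(4/3)$ bits for the outer bound. The scheme of Theorem \ref{th:code} meets the second guarantee on every channel, and no scheme has a better worst-case guarantee relative to $\Rout$. The capacity region of a general vector Gaussian Type-I channel is not determined here.

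\begin{thebibliography}{99}
\bibitem{Meulen} E. C. van der Meulen, ``Three-terminal communication channels,'' \emph{Adv. Appl. Probab.}, vol.~3, pp.~120--154, 1971.
\bibitem{CEG} T. M. Cover and A. El Gamal, ``Capacity theorems for the relay channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~5, pp.~572--584, 1979.
\bibitem{LV} Y. Liang and V. V. Veeravalli, ``Cooperative relay broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~3, pp.~900--928, 2007.
\bibitem{LK} Y. Liang and G. Kramer, ``Rate regions for relay broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~10, pp.~3517--3535, 2007.
\bibitem{KGG} G. Kramer, M. Gastpar, and P. Gupta, ``Cooperative strategies and capacity theorems for relay networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~9, pp.~3037--3063, 2005.
\bibitem{WWM} K. Wang, Y. Wu, and Y. Ma, ``Capacity region of degraded relay broadcast channel,'' arXiv:1801.00992, 2018.
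\bibitem{BP10} A. Behboodi and P. Piantanida, ``Capacity of a class of broadcast relay channels,'' arXiv:1005.0545, 2010.
\bibitem{Bha} S. R. Bhaskaran, ``Gaussian degraded relay broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~8, pp.~3699--3709, 2008.
\bibitem{LKK} S. H. Lim, K. T. Kim, and Y.-H. Kim, ``Distributed decode-forward for relay networks,'' arXiv:1510.00832, 2015.
\bibitem{GHN} O. Gossner, P. Hern\'andez, and A. Neyman, ``Optimal use of communication resources,'' \emph{Econometrica}, vol.~74, no.~6, pp.~1603--1636, 2006.
\bibitem{CZ} P. Cuff and L. Zhao, ``Coordination using implicit communication,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2011.
\bibitem{BP13} A. Behboodi and P. Piantanida, ``Cooperative strategies for simultaneous and broadcast relay channels,'' arXiv:1103.5133, 2011.
\bibitem{Lieb} E. H. Lieb, ``Gaussian kernels have only Gaussian maximizers,'' \emph{Invent. Math.}, vol.~102, pp.~179--208, 1990.
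\bibitem{GN} Y. Geng and C. Nair, ``The capacity region of the two-receiver Gaussian vector broadcast channel with private and common messages,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~4, pp.~2087--2104, 2014.
\bibitem{GoN} A. Gohari and C. Nair, ``Outer bounds for multiuser settings: The auxiliary receiver approach,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, no.~2, pp.~701--736, 2022.
\bibitem{HUL} J.-B. Hiriart-Urruty and C. Lemar\'echal, \emph{Fundamentals of Convex Analysis}. Springer, 2001.
\end{thebibliography}
\end{document}
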